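# Sketched SVD with Logarithmic Update Time: Recovering Spectral Features Below the Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ sensors holds one column of an $N\times n$ matrix $X$ of rank $k$, receives turnstile updates to it, and maintains the corresponding column of a sketch $Y=\Phi X$. Gilbert, Park and Wakin showed that, for a Johnson–Lindenstrauss matrix $\Phi$, the SVD of $Y$ gives the singular values of $X$ to relative error $\epsilon$, with a matching bound for the right singular vectors. Later work made the number of measurements optimal and made $\Phi$ sparse. However, the SVD of $Y$ can meet this guarantee only if $\Phi$ has $\Omega(1/\epsilon)$ nonzero entries per column or $\Omega(\epsilon^2k^2)$ rows.

We remove this barrier by changing the reconstruction. We obtain the same guarantees, with probability $1-\delta$, from a matrix $\Phi$ with
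$$
O\big(\epsilon^{-2}(k+\log(1/\delta))\big)\ \text{rows}\qquad\text{and}\qquad O\big(\log(2k/\delta)\big)\ \text{nonzero entries per column}.
$$
The number of rows is optimal, and the cost of an update does not depend on the accuracy. The sparsity is a factor $1/\epsilon$ below the bound that Nelson and Nguyen conjectured for subspace embeddings. The result extends to matrices of arbitrary rank, with $k$ an effective dimension.

## 1. Introduction

Suppose that $n$ sensors each record a signal of length $N$, and that these signals form the columns of a matrix $X$. The singular values $\sigma_j$ and right singular vectors $v_j$ of $X$ describe how the signals are correlated. When the signals are long and keep changing, a sensor can afford to store and transmit only a short linear summary of its column.

Gilbert, Park and Wakin [12] proved that such summaries suffice. Let $X$ have rank $k$, and let $\Phi$ be a Johnson–Lindenstrauss (JL) matrix with $m=O(\epsilon^{-2}(k\log(1/\epsilon)+\log(1/\delta)))$ rows. Then, with probability $1-\delta$, the singular values and right singular vectors of $Y=\Phi X$ satisfy
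$$
(1-\epsilon)^{1/2}\le \frac{\sigma_j'}{\sigma_j}\le(1+\epsilon)^{1/2}, \tag{1}
$$
$$
\|v_j-v_j'\|\le\min\left\{\sqrt2,\ \frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\max_{i\ne j}\frac{\sqrt2\,\sigma_i\sigma_j}{\min_{|c|\le1}|\sigma_i^2-(1+c\epsilon)\sigma_j^2|}\right\}. \tag{2}
$$

A sensor pays two costs in this scheme. It stores and transmits $m$ counters. On every update, it also changes as many counters as $\Phi$ has nonzero entries in a column. Much later work has gone into reducing both costs at once. The table lists the resulting bounds, up to constant factors and for constant $\delta$.

| Sketch | Rows | Nonzeros per column |
|---|---|---|
| Argument of [12] with the sparse JL matrix of [13] | $k\epsilon^{-2}\log(1/\epsilon)$ | $k\epsilon^{-1}\log(1/\epsilon)$ |
| CountSketch [8, 22] | $k^2\epsilon^{-2}$ | $1$ |
| Cohen [9] | $k\epsilon^{-2}\log k$ | $\epsilon^{-1}\log k$ |
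| Chenakkod, Dereziński and Dong [6] | $k\epsilon^{-2}$ | $\epsilon^{-1}\operatorname{polylog}(k/\epsilon)$ |
| Bound conjectured by Nelson and Nguyen [22] | $k\epsilon^{-2}$ | $\epsilon^{-1}\log k$ |
| **Theorem 1** | $k\epsilon^{-2}$ | $\log k$ |

No better analysis can remove the factor $1/\epsilon$ as long as the output is the SVD of $Y$. For example, take $\epsilon=k^{-1/5}$ and $m=O(k/\epsilon^2)$. Then (1) forces $\Omega(k^{1/5})$ nonzero entries per column [23], whereas our sketch has $O(\log k)$.

We keep the measurement model of [12], in which one linear, non-adaptive map is applied to each column separately. Only the computation at the central node changes. A very sparse sketch fails when two important rows of $X$ share a counter. The central node knows $\Phi$, so it can estimate the rows of $X$, compute the error that their collisions cause, and subtract it.

The difficulty is to do this without extra measurements. With $O(k/\epsilon^2)$ of them, each whitened row can be estimated to accuracy about $\epsilon$, and the residual matrix can still be as large as the data in both spectral and Frobenius norm. We show that short residual rows are nevertheless enough (Lemma 4).

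Section 2 fixes notation and Section 3 discusses earlier work. Section 4 contains the algorithm, the main theorem and its proof. Section 5 applies the theorem to data streams and streaming graphs.

## 2. Problem Setup

Let $X$ be a real $N\times n$ matrix. Let $\sigma_1^2\ge\dots\ge\sigma_n^2\ge0$ be the eigenvalues of $X^TX$, with orthonormal eigenvectors $v_1,\dots,v_n$. For $\lambda\ge0$, the *effective dimension* of $X$ is
$$
k_\lambda(X)=\sum_{j:\,\sigma_j>0}\frac{\sigma_j^2}{\sigma_j^2+\lambda}.
$$
We fix an integer $k\ge1$ and assume that $k_\lambda(X)\le k$. Since $k_0(X)$ is the rank, $\lambda=0$ is the setting of [12]. The sketch will not depend on $\lambda$. The sign of an estimate $v_j'$ is always chosen so that $\langle v_j,v_j'\rangle\ge0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The letter $C$ denotes absolute constants whose value may change. The rows of a matrix $W$ are $w_i^T$. For matrices of any given size, we define the symmetric convex set
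$$
\mathcal K=\{W:\ \|W\|\le1,\ \|W\|_F^2\le k\}.
$$

**Definition 1** ([5]). A *CountSketch* with $B$ rows is a random matrix $S$ whose $i$th column is $\xi_ie_{b(i)}$. The buckets $b(i)\in\{1,\dots,B\}$ and the signs $\xi_i\in\{\pm1\}$ are uniform and independent.

For vectors $z,w$, we have
$$
z^T(S^TS-I)w=\sum_{i<j}\mathbf 1\{b(i)=b(j)\}\,\xi_i\xi_j(z_iw_j+z_jw_i).
$$
The terms are centered and uncorrelated. Applying this to pairs of columns of fixed matrices $Z,W$ gives
$$
\mathbb E\,S^TS=I,\qquad \mathbb E\|Z^T(S^TS-I)W\|_F^2\le\frac2B\|Z\|_F^2\|W\|_F^2. \tag{3}
$$

**Definition 2** (after [18]). Let $s$ be odd, and let $\zeta_1,\dots,\zeta_s$ lie in a finite-dimensional normed space. Their *median* $\operatorname{Med}(\zeta_a)$ is a minimizer of
$$
D(y)=\max_{\|f\|_*\le1}\ \operatorname{med}_a f(\zeta_a-y).
$$
Here $f$ ranges over linear functionals of norm at most one, and $\operatorname{med}$ is the ordinary median. Ties between minimizers are broken by a fixed rule.

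By the minimax theorem, $D(y)$ is the largest distance from $y$ to the convex hull of some $(s+1)/2$ of the points. Hence $D$ is convex and attains its minimum.

## 3. Related Work

If $\Phi$ has unit columns $\phi_i$, then
$$
Y^TY-X^TX=\sum_{i\ne j}\langle\phi_i,\phi_j\rangle\,x_ix_j^T .
$$
Two columns that have $s$ entries $\pm s^{-1/2}$ and share one position have inner product $\pm1/s$. When the corresponding rows of $X$ both have leverage close to one, this single collision causes relative error of order $1/s$. Earlier methods either make $s$ large enough to tolerate such errors, or use enough rows to avoid them.

### 3.1 Subspace Embeddings

Requiring (1) of $\Phi X$ for every fixed $X$ of rank $k$ is the same as requiring $\Phi$ to be an oblivious subspace embedding [24]. The optimal number of rows is of order $\epsilon^{-2}(k+\log(1/\delta))$ [23]. Cohen, Nelson and Woodruff [10] showed that the rank can be replaced by the stable rank.

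Nelson and Nguyen [22] conjectured that the optimal number of rows is attainable with $O(\epsilon^{-1}\log(k/\delta))$ nonzero entries per column. After [9, 6], the conjecture was proved up to sub-polylogarithmic factors in [7]. We recall, but have not verified, announcements of complete proofs in 2026, one of them using creation and annihilation operators on polynomials of bounded degree. We therefore take the conjectured bound as the state of the art.

In the other direction, for large $N$ and a small constant failure probability, sparsity at most $c/\epsilon$ forces $m=\Omega(\epsilon^2k^2)$ [23]. Li and Liu [16] strengthened this bound. Sparser embeddings exist for incoherent subspaces [4], but we make no such assumption on $X$.

### 3.2 Nonlinear Reconstruction

For a single column, the median of $O(\log(1/\delta))$ CountSketch estimates gives the norm, with update time independent of $\epsilon$ [1, 5, 25]. Theorem 1 is a matrix version of this fact. It does not follow from a union bound over a net of directions, which needs at least order $k$ repetitions.

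Two ideas in our algorithm come from the streaming literature.

- Treating large coordinates separately before estimating an inner product or a norm appears in skimmed sketches [11] and in fast moment estimation [14].
- Extracting rows from a CountSketch after multiplying it on the right appears in turnstile sampling algorithms [19, 21].

We also use the median-of-means estimator of Lugosi and Mendelson [18]. To our knowledge, no earlier combination of these ideas gives a spectral approximation with the optimal number of rows and logarithmic sparsity independent of $\epsilon$.

### 3.3 Matrix Concentration and Perturbation Bounds

Lemma 2 is an intrinsic freeness inequality of the kind proved by Bandeira, Boedihardjo and van Handel [2]. We prove the form we need by the operator method recalled in Section 3.1. We claim no novelty for that lemma or for Lemma 4(a), which we use as the constant-distortion case of the Nelson–Nguyen bound. Our contribution is the reconstruction, the estimate in Lemma 4(b) on which it rests, and the resulting theorem.

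The passage from a spectral approximation to (1) and (2) is the relative perturbation argument of [12], based on [20]. Finer relative bounds appear in [3, 27]. They do not concern the cost of forming the sketch.

## 4. Main Result

### 4.1 Proposed Algorithm and Estimation Bounds

Fix $\epsilon,\delta\in(0,1)$ and sufficiently large absolute constants $C_1,C_2$. Let $s$ be the smallest odd integer, and $B$ and $d$ the smallest powers of two, such that
$$
s\ge C_1\log\frac{2k}\delta,\qquad B\ge\frac{C_2(k+s)}{s\epsilon^2},\qquad d\ge\frac{C_2k^2}{\epsilon^2\delta}. \tag{4}
$$
Set
$$
\rho=\Big(\frac k{sB}+\frac1B\Big)^{1/2}\le\frac{\epsilon}{\sqrt{C_2}}.
$$
Draw independent CountSketch matrices $S_0\in\mathbb R^{d\times N}$ and $S_1,\dots,S_{3s}\in\mathbb R^{B\times d}$. The sketching matrix is
$$
\Phi=\begin{pmatrix}S_1\\ \vdots\\ S_{3s}\end{pmatrix}S_0. \tag{5}
$$
Thus $Y=\Phi X$ consists of the blocks $Y_a=S_aS_0X$. The matrix $S_0X$ is never stored.

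> **Algorithm 1: Sketched SVD with collision correction**
>
> **Input:** the blocks $Y_a$, the matrices $S_1,\dots,S_{3s}$, and $\lambda\ge0$.
>
> 1. *Whiten.* Set $P=\lambda I+\frac1s\sum_{a=1}^sY_a^TY_a$, $\ T=2P^{1/2}$, and $\widetilde Y_a=Y_aT^+$.
> 2. *Estimate rows.* For $i=1,\dots,d$, let $\widetilde u_i$ be the median, in the Euclidean norm, of the vectors $\widetilde Y_a^TS_ae_i$ with $s<a\le2s$.
> 3. *Fit.* Let $\widehat U\in\mathbb R^{d\times n}$ minimize $J(W)=\sum_{i=1}^d(\|w_i-\widetilde u_i\|-60\rho)_+^2$ over $W\in\mathcal K$.
> 4. *Subtract collisions.* For $2s<a\le3s$, set
> $$G_a=\widetilde Y_a^T\widetilde Y_a-\widehat U^T(S_a^TS_a-I)\widehat U .$$
> Let $G$ be their median in the space of symmetric matrices with the spectral norm.
>
> **Output:** $\widehat\Gamma=TGT$, its eigenvectors $v_j'$ in order of decreasing eigenvalue, and $\sigma_j'=\max\{\lambda_j(\widehat\Gamma),0\}^{1/2}$.

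An update to one entry of $X$ changes $3s$ counters at one sensor. The central node performs standard matrix operations and solves $d+2$ convex programs. By the remark after Definition 2, a median is a semidefinite program with at most $2^s=(2k/\delta)^{O(1)}$ distance constraints. All the programs therefore have size polynomial in $n,k,1/\epsilon,1/\delta$ and independent of $N$. This is considerably more work than one SVD, but it is done only when an answer is requested.

**Theorem 1.** *The matrix $\Phi$ in (5) has*
$$
m=O\big(\epsilon^{-2}(k+\log(1/\delta))\big)
$$
*rows. Each column has $3s=O(\log(2k/\delta))$ nonzero entries, all equal to $\pm1$. Let $X$ be any $N\times n$ matrix, let $\lambda\ge0$ satisfy $k_\lambda(X)\le k$, and write $\tau_j=(\sigma_j^2+\lambda)^{1/2}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies all of the following.*

1. *(Gram matrix)*
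$$-\epsilon(X^TX+\lambda I)\preceq\widehat\Gamma-X^TX\preceq\epsilon(X^TX+\lambda I).$$
2. *(Singular values) For all $j$, $\ |\sigma_j'^2-\sigma_j^2|\le\epsilon\tau_j^2$.*
3. *(Right singular vectors) For all $j$ with $\tau_j>0$,*
$$
\|v_j-v_j'\|\le\min\left\{\sqrt2,\ \frac{\epsilon\sqrt{1+\epsilon}}{\sqrt{1-\epsilon}}\max_{i\ne j}\frac{\sqrt2\,\tau_i\tau_j}{\min_{|c|\le1}|\tau_i^2-(1+c\epsilon)\tau_j^2|}\right\}.
$$

**Proof.** See Section 4.2.

Taking $\lambda=0$ recovers the conclusions of the main theorem of [12].

**Corollary 1.** *If $X$ has rank $k$, then with probability at least $1-\delta$ the matrix $\widehat\Gamma$ has rank $k$, and (1) and (2) hold for $j=1,\dots,k$.*

For a matrix of arbitrary rank and any integer $r\ge1$, the theorem applies with $k=2r$ and any $\lambda\ge r^{-1}\sum_{j>r}\sigma_j^2$.

The number of rows is optimal for every reconstruction method, when $N$ is large and $\epsilon,\delta$ are below small constants. Estimating $\sigma_1$ for matrices with $k$ columns takes $\Omega(k^2/\epsilon^2)$ linear measurements [17, Corollary 7], and $Y$ then has $mk$ entries. For the second term, take a single Gaussian column. The sketch amounts to at most $m$ independent Gaussian samples, and estimating their variance to relative error $O(\epsilon)$ takes $\Omega(\epsilon^{-2}\log(1/\delta))$ samples.

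### 4.2 Proof of Theorem 1

Each column of $S_0$ has one nonzero entry, so each column of $\Phi$ has $3s$. Moreover, $m=3sB\le6C_2(k+s)/\epsilon^2$, which is of the stated order. We prove four lemmas and then the three statements.

#### 4.2.1 Concentration Lemmas

The first lemma is the argument of [18], in the form we need.

**Lemma 1.** *Let $s$ be odd, and let $\zeta_1,\dots,\zeta_s$ be i.i.d. with mean $\mu$. Then, always,*
$$\|\operatorname{Med}(\zeta_a)-\mu\|\le2\operatorname{med}_a\|\zeta_a-\mu\|.$$
*Suppose that, for some $r>0$, we have $\mathbb E\|\frac1s\sum_a\zeta_a-\mu\|\le r$ and $\mathbb E|f(\zeta_1-\mu)|\le r$ whenever $\|f\|_*\le1$. Then*
$$\Pr\big[\|\operatorname{Med}(\zeta_a)-\mu\|>40r\big]\le e^{-s/8}.$$

**Proof.** For $\|f\|_*\le1$,
$$
f(y-\mu)=\operatorname{med}_af(\zeta_a-\mu)+\operatorname{med}_a(-f)(\zeta_a-y)\le D(\mu)+D(y).
$$
Hence $\|\operatorname{Med}(\zeta_a)-\mu\|\le2D(\mu)$, which gives the first claim.

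Let $R=20r$ and
$$
\Psi=\sup_{\|f\|_*\le1}\frac1s\sum_a\min\{1,|f(\zeta_a-\mu)|/R\}.
$$
If $D(\mu)\ge R$, then $\Psi>1/2$. With independent signs $\xi_a$, symmetrization, contraction and desymmetrization give
$$
\mathbb E\Psi\le\frac rR+\frac2R\,\mathbb E\Big\|\frac1s\sum_a\xi_a(\zeta_a-\mu)\Big\|\le\frac{5r}R=\frac14 .
$$
Changing one $\zeta_a$ changes $\Psi$ by at most $1/s$. The bounded differences inequality gives $\Pr[\Psi>1/2]\le e^{-s/8}$. ∎

For a random matrix $Q$ and an integer $p\ge1$, write
$$[Q]_p=\big(\mathbb E\operatorname{tr}(Q^TQ)^p\big)^{1/(2p)}.$$
This is a norm, and conditional expectation does not increase it. It dominates the $L_{2p}$ norm of $\|Q\|$.

**Lemma 2.** *Let $Q=\sum_t\xi_tA_t$, with finitely many fixed matrices $A_t$ and independent signs $\xi_t$. Define*
$$
\omega^2=\max\Big\{\Big\|\sum_tA_t^TA_t\Big\|,\Big\|\sum_tA_tA_t^T\Big\|\Big\},\quad
\nu=\max_{\|c\|=1}\Big\|\sum_tc_tA_t\Big\|_F,\quad
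F=\sum_t\|A_t\|_F^2 .
$$
*For every integer $p\ge\log(2k)$, we have $[Q]_p^2\le C(\omega^2+p\nu^2+F/k)$.*

**Proof.** By Jensen's inequality, we may replace the signs by standard Gaussians $g_t$ at the cost of a factor $\sqrt{\pi/2}$. Put $\beta=\omega^2+p\nu^2+F/k$. Let $\partial_t$ denote differentiation in $g_t$. Its adjoint in Gaussian $L_2$ is $\partial_t^*=g_t-\partial_t$, and $\partial_t\partial_u^*=\partial_u^*\partial_t+\mathbf 1\{t=u\}$.

Let $f$ be a vector-valued polynomial in the $g_t$ of degree at most $p$. The commutation rule gives
$$
\mathbb E\Big\|\sum_tA_t\partial_t^*f\Big\|^2=\sum_t\mathbb E\|A_tf\|^2+\sum_{t,u}\mathbb E\langle A_t\partial_uf,A_u\partial_tf\rangle. \tag{6}
$$
The first sum is at most $\omega^2\mathbb E\|f\|^2$. For the second, take any vectors $x_t$ and set $\Theta_{ijl}=\sum_tA_t(i,j)x_t(l)$. By Cauchy–Schwarz,
$$
\sum_{t,u}\langle A_tx_u,A_ux_t\rangle=\sum_{i,j,l}\Theta_{ijl}\Theta_{ilj}\le\sum_l\Big\|\sum_tx_t(l)A_t\Big\|_F^2\le\nu^2\sum_t\|x_t\|^2 .
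$$
Expanding $f$ in Hermite polynomials shows that $\sum_t\mathbb E\|\partial_tf\|^2\le p\,\mathbb E\|f\|^2$. Thus (6) is at most $\beta\,\mathbb E\|f\|^2$. The same bound holds with $A_t^T$ in place of $A_t$.

Now let $h=\sum_tA_t\partial_tf$, which also has degree at most $p$. Then
$$
\|h\|_{L_2}^2=\mathbb E\Big\langle f,\sum_tA_t^T\partial_t^*h\Big\rangle\le\sqrt\beta\,\|f\|_{L_2}\|h\|_{L_2}.
$$
Since $g_t=\partial_t+\partial_t^*$, we obtain $\mathbb E\|Qf\|^2\le4\beta\,\mathbb E\|f\|^2$, and likewise for $Q^T$.

Finally, $\operatorname{tr}(Q^TQ)^p$ is the squared Frobenius norm of the alternating product $\cdots QQ^TQ$ with $p$ factors. Apply the last bound $p-1$ times, starting from each column of $Q$. As $F\le k\beta\le e^p\beta$, this gives
$$\mathbb E\operatorname{tr}(Q^TQ)^p\le(4\beta)^{p-1}F\le(4e\beta)^p. \qquad∎$$

The next lemma is the matrix Chernoff inequality with intrinsic dimension [26, Chapter 7], stated for moments.

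**Lemma 3.** *Let $A$ be a finite sum of independent positive semidefinite matrices, each of norm at most $L$. Suppose that $\|\mathbb EA\|\le\mu$ and $\operatorname{tr}\mathbb EA\le q\mu$, where $q\ge1$. For every $\theta>0$ and integer $p\ge1$,*
$$
(\mathbb E\|A\|^p)^{1/p}\le\theta^{-1}\big(e^\theta\mu+L(p+\log q)\big).
$$

**Proof.** We use the standard bound $\mathbb E\operatorname{tr}e^{\theta A/L}\le\operatorname{tr}\exp((e^\theta-1)\mathbb EA/L)$ [26, Chapter 5]. Subtract $\operatorname{tr}I$ from both sides. Convexity of the exponential on $[0,\mu]$ gives
$$
\mathbb Ee^{\theta\|A\|/L}-1\le q\big(e^{(e^\theta-1)\mu/L}-1\big).
$$
Hence $x=\theta\|A\|/L-e^\theta\mu/L-\log q$ satisfies $\mathbb Ee^x\le1$. It follows that $\mathbb Ex_+^p\le p!\le p^p$. ∎

#### 4.2.2 Sketching a Product When One Factor Has Short Rows

In part (b) below, the term that depends on the sparsity is multiplied by the row norm of just one of the two factors. This is what allows $s$ to be independent of $\epsilon$.

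**Lemma 4.** *Let $S_1,\dots,S_s$ be independent CountSketch matrices with $B$ rows, where $sB\ge k$ and $s\ge\log(2k)$. Let $\bar E=\frac1s\sum_aS_a^TS_a-I$, and fix $Z,W\in\mathcal K$.*

*(a) For every integer $p$ with $\log(2k)\le p\le s$,*
$$[Z^T\bar EW]_p\le C\Big(\sqrt{\frac k{sB}}+\sqrt{\frac ps}\Big).$$

*(b) If every row of $Z$ has norm at most $\alpha$, then for $p=\lceil\log(2k)\rceil$,*
$$[Z^T\bar EW]_p\le C\Big(\sqrt{\frac k{sB}}+\alpha\sqrt{\frac ps}\Big).$$

**Proof.** *Decoupling.* Let $\Pi$ be the stack of the matrices $s^{-1/2}S_a$. Its columns $\pi_i$ are independent, centered unit vectors, and $\bar E=\Pi^T\Pi-I$. For a uniformly random set $\mathcal I$ of column indices,
$$
Z^T\bar EW=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\,j\notin\mathcal I}\langle\pi_i,\pi_j\rangle z_iw_j^T .
$$
Let $\Pi'$ be an independent copy of $\Pi$. For fixed $\mathcal I$, replacing $\pi_j$ by $\pi_j'$ does not change the law of the sum. The resulting sum is the conditional expectation of $Z^T\Pi^T\Pi'W$ given $(\pi_i)_{i\in\mathcal I}$ and $(\pi_j')_{j\notin\mathcal I}$. Therefore
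$$
[Z^T\bar EW]_p\le4\,[Z^T\Pi^TM]_p,\qquad M=\Pi'W. \tag{7}
$$

*The size of $M$.* Index the rows of $\Pi$ and $\Pi'$ by pairs $(a,b)$, consisting of a block and a bucket. Given the buckets $b_a'(j)$ of $\Pi'$, the matrix $M$ is a series as in Lemma 2, with coefficients $A_{aj}=s^{-1/2}e_{(a,b_a'(j))}w_j^T$. We have $\sum A_{aj}^TA_{aj}=W^TW\preceq I$ and $F\le k$. Since $\|W\|\le1$,
$$
\Big\|\sum_{a,j}c_{aj}A_{aj}\Big\|_F^2=\frac1s\sum_{a,b}\Big\|\sum_{j:\,b_a'(j)=b}c_{aj}w_j\Big\|^2\le\frac{\|c\|^2}s. \tag{8}
$$
Thus $p\nu^2\le1$.

As a function of the buckets, $\sum A_{aj}A_{aj}^T$ has independent summands of norm at most $1/s$. Its mean is $\|W\|_F^2I/(sB)$, which has norm at most $1$ and trace at most $k$. Lemma 3 with $\mu=\theta=1$ and $q=k$ bounds the $L_p$ norm of its spectral norm by $e+2p/s\le5$. Lemma 2 now gives $[M]_p\le C$.

The same bound applies to each nonzero column of $W$ after normalization. Minkowski's inequality then shows that $\|M\|_F^2$ has $L_p$ norm at most $C\|W\|_F^2\le Ck$. So $\max\{\|M\|,\|M\|_F/\sqrt k\}$ has $L_{2p}$ norm at most $C$. By (7), independence and homogeneity, it suffices to bound $[Z^T\Pi^TM]_p$ for a fixed $M\in\mathcal K$.

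*The product for fixed $M$.* Let $m_{a,b}^T$ be the rows of $M$. Given the buckets $b_a(i)$ of $\Pi$, the matrix $Z^T\Pi^TM$ is a series with coefficients
$$A_{ai}=s^{-1/2}z_i\,m_{a,b_a(i)}^T.$$
From now on, $\omega,\nu,F$ refer to this series. Put $\alpha=1$ in part (a). As functions of the buckets, the $A_{ai}$ are independent, and $\|A_{ai}\|_F^2\le\alpha^2/s$. Moreover,
$$
\mathbb E\sum A_{ai}A_{ai}^T=\frac{\|M\|_F^2}{sB}Z^TZ,\qquad
\mathbb E\sum A_{ai}^TA_{ai}=\frac{\|Z\|_F^2}{sB}M^TM,\qquad
\frac{\mathbb EF}k\le\frac k{sB}.
$$
Apply Lemma 3 to each of the three sums, with $\theta=1$, $\mu=k/(sB)$, $q=k$ and $L=\alpha^2/s$. This gives
$$
\|\omega^2+F/k\|_{L_p}\le C\Big(\frac k{sB}+\frac{\alpha^2p}s\Big). \tag{9}
$$
By Lemma 2, it remains to bound $p\|\nu^2\|_{L_p}$ by the same quantity.

For part (a), note that
$$\sum c_{ai}A_{ai}=\Big(s^{-1/2}\sum c_{ai}e_{(a,b_a(i))}z_i^T\Big)^TM.$$
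The calculation (8) and $\|M\|\le1$ give $\nu^2\le1/s$, as required.

For part (b), write $\nu^2=\|\sum\operatorname{vec}(A_{ai})\operatorname{vec}(A_{ai})^T\|$. The summands are independent and have norm at most $\alpha^2/s$. The mean of the sum is $(M^TM\otimes Z^TZ)/(sB)$, so we may take $\mu=1/(sB)$ and $q=k^2$. This mean is $k$ times smaller than the ones above, which lets us use Lemma 3 with $\theta=p$. Since $e^p\le2ek$,
$$
p\,\|\nu^2\|_{L_p}\le\frac{e^p}{sB}+\frac{\alpha^2}s(p+2\log k)\le\frac{2ek}{sB}+\frac{3\alpha^2p}s .
$$
Together with (9), this proves (b). ∎

#### 4.2.3 Proof of Statement 1

Write $H=X^TX+\lambda I$ and $E_a=S_a^TS_a-I$. We expose $S_0$ and then the three groups of $s$ blocks, in order. At each stage we condition on the earlier matrices and assume that the earlier stages succeeded. Each of the four stages fails with probability at most $\delta/4$.

**Reducing the number of rows.** Let $U_0=X(H^{1/2})^+$. Then $X=U_0H^{1/2}$, and $U_0\in\mathcal K$ because $\|U_0\|_F^2=k_\lambda(X)$.

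By (3), $\mathbb E\|U_0^TE_0U_0\|_F^2\le2k^2/d$. Applying (3) to each column of $U_0$ and using Minkowski's inequality also gives $\mathbb E(\operatorname{tr}U_0^TE_0U_0)^2\le2k^2/d$. By Markov's inequality and (4), with probability at least $1-\delta/4$,
$$
\|U_0^TE_0U_0\|\le\epsilon/4\qquad\text{and}\qquad\|S_0U_0\|_F^2\le2k. \tag{10}
$$
In particular, $U_1=S_0U_0$ lies in $\sqrt2\,\mathcal K$.

**Whitening.** Let $\bar E$ be the average of $E_1,\dots,E_s$. Apply Lemma 4(a) with $Z=W=U_1/\sqrt2$ and $p=\lceil\log(2k/\delta)\rceil$. For large $C_1$ and $C_2$, Markov's inequality gives $\|U_1^T\bar EU_1\|\le1/4$, except with probability $e^{-2p}\le\delta/4$. We have
$$
P-H=H^{1/2}\big(U_1^T\bar EU_1+U_0^TE_0U_0\big)H^{1/2},
$$
and the middle factor has norm at most $1/2$. As $T^2=4P$, it follows that
$$
2H\preceq T^2\preceq6H. \tag{11}
$$
Define $U=S_0XT^+=U_1H^{1/2}T^+$. By (11), $T$ and $H$ have the same range, and $\|H^{1/2}T^+\|\le1/\sqrt2$. Hence
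$$
U\in\mathcal K,\qquad UT=S_0X,\qquad\widetilde Y_a=S_aU. \tag{12}
$$
The matrix $U$ does not depend on the blocks with $a>s$.

**Estimating the rows.** Fix $i$. The vectors in step 2 are $\zeta_a=u_i+U^TE_ae_i$. They are i.i.d. with mean $u_i$. By (3),
$$
\mathbb E\|\zeta_a-u_i\|^2\le\frac{2k}B,\qquad\mathbb E\langle x,\zeta_a-u_i\rangle^2\le\frac2B\quad\text{for }\|x\|\le1 .
$$
So Lemma 1 applies with $r=\sqrt2\rho$, and the error $\eta_i=\|\widetilde u_i-u_i\|$ satisfies $\Pr[\eta_i>60\rho]\le e^{-s/8}$.

A union bound over the $d$ rows would make $s$ depend on $\epsilon$. We bound the total excess error instead. Let $t\ge1$. If $\eta_i^2>32tk/B$, then by the first claim of Lemma 1, more than half of the $\zeta_a$ satisfy $\|\zeta_a-u_i\|^2>8tk/B$. Each does so independently with probability at most $1/(4t)$. Thus, as $s\ge7$,
$$
\Pr[\eta_i^2>32tk/B]\le2^s(4t)^{-s/2}\le t^{-3}.
$$
Integrating gives $\mathbb E\eta_i^4\le3(32k/B)^2$. By Cauchy–Schwarz and $d/B\le2k^2/\delta$,
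$$
\mathbb EJ(U)\le\sum_{i=1}^d\mathbb E\big[\eta_i^2\mathbf 1\{\eta_i>60\rho\}\big]\le\frac{56\,dk}Be^{-s/16}\le\frac{112\,k^3}\delta e^{-s/16}.
$$
The accuracy $\epsilon$ has cancelled, and the right side is at most $\delta/4$ for large $C_1$. So $J(U)\le1$ with probability at least $1-\delta/4$. Since $U\in\mathcal K$, we then also have $J(\widehat U)\le1$.

Let $\widetilde U$ have rows $\widetilde u_i^T$. The value $J(W)$ is the squared Frobenius distance from $W-\widetilde U$ to the set of matrices whose rows have norm at most $60\rho$. Applying this to $U$ and $\widehat U$ and subtracting, we obtain
$$
U-\widehat U=Z+Z',\qquad\max_i\|z_i\|\le120\rho,\qquad\|Z'\|_F\le2. \tag{13}
$$
Both $U-\widehat U$ and $Z'$ lie in $2\mathcal K$, so $Z\in4\mathcal K$.

**Subtracting the collisions.** The matrices $U,\widehat U,Z,Z'$ are now fixed. Put $W=U+\widehat U\in2\mathcal K$, and write $\operatorname{Sym}(A)=(A+A^T)/2$. For $2s<a\le3s$,
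$$
G_a-U^TU=U^TE_aU-\widehat U^TE_a\widehat U=\operatorname{Sym}\big((U-\widehat U)^TE_aW\big).
$$
So the $G_a$ are i.i.d. with mean $U^TU$. We check the two hypotheses of Lemma 1.

Let $\bar E$ now be the average of $E_{2s+1},\dots,E_{3s}$. Use Lemma 4(b) for $Z/4$ and $W/2$. For $Z'$, use (3) and the independence of the blocks. By (13),
$$
\mathbb E\Big\|\frac1s\sum_aG_a-U^TU\Big\|\le\mathbb E\|Z^T\bar EW\|+\mathbb E\|Z'^T\bar EW\|_F\le C\rho+\sqrt{\frac{32k}{sB}}\le C\rho .
$$
For a unit vector $x$, (3) gives
$$\mathbb E|x^T(G_a-U^TU)x|\le\sqrt{32/B}\le6\rho.$$
On symmetric matrices, every functional of norm at most one is a convex combination of the functionals $A\mapsto\pm x^TAx$. The same bound therefore holds for all of them.

Lemma 1 now gives $\|G-U^TU\|\le C\rho$, except with probability $e^{-s/8}\le\delta/4$. The constant $C$ does not depend on $C_2$, so $C\rho\le\epsilon/8$ for large $C_2$.

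**Conclusion.** By (12),
$$
\widehat\Gamma-X^TX=T(G-U^TU)T+H^{1/2}U_0^TE_0U_0H^{1/2}.
$$
By (11), the first term lies between $\pm\frac{3\epsilon}4H$. By (10), the second lies between $\pm\frac\epsilon4H$. This proves Statement 1. ∎

#### 4.2.4 Proof of Statements 2 and 3

Let $\widehat H=\widehat\Gamma+\lambda I$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_n$. Statement 1 says that $(1-\epsilon)H\preceq\widehat H\preceq(1+\epsilon)H$. The min-max principle gives $|\gamma_j-\tau_j^2|\le\epsilon\tau_j^2$. Since $\sigma_j'^2=(\gamma_j-\lambda)_+$, Statement 2 follows.

Write $\widehat H-H=H^{1/2}\Delta H^{1/2}$ with $\|\Delta\|\le\epsilon$, and set $y=\Delta H^{1/2}v_j'$. Then
$$
\|y\|^2\le\epsilon^2v_j'^THv_j'\le\frac{\epsilon^2\gamma_j}{1-\epsilon}\le\epsilon^2\,\frac{1+\epsilon}{1-\epsilon}\,\tau_j^2 .
$$
The equation $\widehat Hv_j'=\gamma_jv_j'$ gives $(\gamma_j-\tau_i^2)\langle v_i,v_j'\rangle=\tau_i\langle v_i,y\rangle$. If a denominator in Statement 3 vanishes, the claim is the trivial bound $\sqrt2$. Otherwise, using $\langle v_j,v_j'\rangle\ge0$,
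$$
\|v_j-v_j'\|^2\le2\sum_{i\ne j}\langle v_i,v_j'\rangle^2\le2\min\Big\{1,\ \|y\|^2\max_{i\ne j}\frac{\tau_i^2}{(\tau_i^2-\gamma_j)^2}\Big\}.
$$
As $\gamma_j=(1+c\epsilon)\tau_j^2$ for some $|c|\le1$, this proves Statement 3. ∎

## 5. Application to Spectral Analysis of Data Streams and Graphs

In the turnstile model, an update $(i,j,\Delta)$ adds $\Delta$ to $X_{ij}$. Sensor $j$ responds by adding $\Delta$ times the $i$th column of $\Phi$ to its counters. The stream is fixed independently of $\Phi$. The next corollary shows that the sensors need not store $\Phi$.

**Corollary 2.** *The guarantees of Theorem 1 hold for a turnstile stream with $O(\epsilon^{-2}(k+\log(1/\delta)))$ counters per sensor and $O(\log(2k/\delta))$ counter additions per update. The matrix $\Phi$ can be generated from a shared seed of $O(\log^2(2k/\delta))$ elements of a binary field of size $O(N+d+B)$. Any column can then be computed in $O(\log^2(2k/\delta))$ field operations.*

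**Proof.** The first assertion follows from Theorem 1 and linearity. For the second, keep $S_0,\dots,S_{3s}$ independent of one another, but make the columns within each matrix only $4s$-wise independent. A random polynomial of degree less than $4s$ over the field supplies such buckets and signs, because $B$ and $d$ are powers of two.

The proof of Theorem 1 uses the law of an individual CountSketch only through (3) and Lemma 4. Each term in the expansion of (3) involves at most four columns. Each term in the expansion of $[Z^T\bar EW]_p^{2p}$ involves at most $4p\le4s$ columns of each $S_a$. These expectations are therefore unchanged. ∎

Following [12], let $X$ be the $\binom n2\times n$ signed incidence matrix of a simple graph, with zero rows for absent edges. Then $X^TX$ is the Laplacian $L$. Inserting or deleting an edge changes two entries of $X$ by $\pm1$, so Corollaries 1 and 2 give the following.

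**Corollary 3.** *Suppose that a simple graph on $n$ vertices is given by a stream of edge insertions and deletions, and that its final Laplacian $L$ has rank at most $k$. There is a linear sketch with $O(\epsilon^{-2}(k+\log(1/\delta)))$ integer counters per vertex, in which each update changes $O(\log(2k/\delta))$ counters by $\pm1$. With probability at least $1-\delta$, it yields a matrix $\widehat L$ with*
$$(1-\epsilon)L\preceq\widehat L\preceq(1+\epsilon)L.$$
*In particular, (1) and (2) hold for the nonzero eigenvalues $\sigma_j^2$ of $L$ and their eigenvectors.*

This reduces the update cost of the graph application in [12]. For graphs of large rank, sketches designed specifically for Laplacians [15] use less space.

## 6. Conclusion

The guarantees of the sketched SVD can be obtained from an optimal number of measurements per sensor while each update touches only $O(\log(2k/\delta))$ counters. The $\Omega(1/\epsilon)$ sparsity lower bound therefore belongs to the choice of returning the SVD of the sketch, and does not hold for the measurement model itself. Two questions remain open. We do not know whether the factor $\log k$ is necessary when arbitrary reconstruction is allowed, or whether the reconstruction can be made as fast as a single SVD of the sketch.
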